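# SimCLR Dominates an Explicit Non-Contrastive Loss and Recovers Its Spectral Embedding on Gaussian-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive self-supervised learning is often described as a spectral method, but the closed forms behind that description concern surrogates of the InfoNCE loss. We treat the loss itself. For every encoder, data distribution, dimension and temperature, we prove that population InfoNCE is at least an explicit non-contrastive loss built from covariances, whose penalty function cannot be improved. From this inequality we obtain (i) a ceiling on InfoNCE by the Gaussian mutual information of the two views, (ii) a closed-form lower bound on the SimCLR loss in terms of the spectrum of any relation graph, and (iii) a necessary and sufficient condition for that bound to be asymptotically attained, in which case all near-optimal encoders converge to an explicit thresholded Laplacian eigenmap. We also (iv) solve SimCLR on high-dimensional anisotropic Gaussian latent factors, over all nonlinear encoders, and find the exact temperature at which wide encoders stop being linear in those factors.

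## 1 Introduction

Balestriero and LeCun (2022) proposed that the main Self-Supervised Learning (SSL) methods compute spectral embeddings of the graph $G$ of positive pairs. They gave a closed form for a quadratic version of VICReg (Bardes et al., 2022). Their closed form for SimCLR (Chen et al., 2020) replaces the softmax and the cross-entropy by a linear similarity and a squared error. The obstacle is that the InfoNCE denominator depends on every moment of the representation, while a spectral method sees only two.

Other studies mostly take one of three routes.

- (i) They work with a quadratic contrastive loss, for which the spectral solution and the duality with non-contrastive losses are exact (HaoChen et al., 2021; Garrido et al., 2023).
- (ii) They keep InfoNCE and use special structure, such as a similarity that can match the true pair density (Zimmermann et al., 2021; Johnson et al., 2023), perfect alignment (Wang and Isola, 2020), or class structure (Nguyen et al., 2026).
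- (iii) They write InfoNCE as a Laplacian energy plus a regularizer that remains implicit (Tan et al., 2024).

Closest to our inequality, Li et al. (2021) compare InfoNCE with a second-order criterion by a small-variance expansion. Betser et al. (2026) study when InfoNCE produces Gaussian features, and Torralba and Weiss (2026) compute optimal contrastive representations for stationary images. Experiments show that InfoNCE and spectral losses can learn different geometries (Shi et al., 2026), and that InfoNCE loses information under anisotropic augmentations (Rusak et al., 2025). We use no expansion in the temperature, and we answer the following questions.

*Which non-contrastive method corresponds to SimCLR?* The one whose covariance penalty is the function $\psi$ of Eq. (2). It behaves like VICReg's penalty at small variances and like a log-determinant at large ones.

*What does the temperature do?* When our bound is attained, it sets a threshold $\theta$ in the spectrum of $G$. An eigenvector with eigenvalue $\lambda$ receives variance proportional to $\rho/(1-\rho^2)$, where $\rho=(\lambda-\theta)_+$.

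Our contributions are:

1. **A sharp inequality between contrastive and non-contrastive losses.** It holds for each encoder separately, hence for any architecture and at any stage of training (Section 3).
2. **A closed-form spectral bound for every graph.** The gap to this bound controls the distance to an explicit embedding (Section 4.1).
3. **A necessary and sufficient condition for attaining the bound.** It involves only the leading eigenpairs of $G$ and the temperature (Section 4.2).
4. **An exact solution for Gaussian latent factors.** It covers unrestricted encoders and has a sharp phase transition (Section 5).

All proofs are in Appendix A.

## 2 Notations and Background

**Relation graph.** Samples have law $\pi$. A positive pair $(x,x^+)$ is exchangeable with marginals $\pi$, and $(Gh)(x)=\mathbb E[h(x^+)\mid x]$. We assume that $G$ is compact on $L^2(\pi)$, which is automatic for a finite dataset. On mean-zero functions, let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\phi_i$. We assume there is at least one, and continue the list with zeros if it is finite.

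**SimCLR.** An encoder is a measurable map $f$ into the unit sphere of $\mathbb R^K$. For a temperature $\tau$, put $\beta=1/\tau$ and $z=\sqrt\beta f(x)$. We also call $z$ an encoder. Let $z^+$ be the embedding of $x^+$, and let a prime denote an independent copy. The population InfoNCE loss (Wang and Isola, 2020) is

$$\mathcal L(z)=-\mathbb E\langle z,z^+\rangle+U(z),\qquad U(z)=\mathbb E_z\log\mathbb E_{z'}e^{\langle z,z'\rangle}.\tag{1}$$

On $N$ equally weighted samples, this is the average full-batch loss minus $\log N$, with the anchor kept in the denominator. Removing the anchor changes it by $O(e^{2\beta}/N)$ when $N\ge2e^{2\beta}$.

**Covariances and distance.** We write $m=\mathbb Ez$, $\Sigma=\operatorname{Cov}(z)$ and $\Gamma=\operatorname{Cov}(z,z^+)$. For $\tilde z\in\mathbb R^r$ with $r\le K$, let $\operatorname{dist}^2(z,\tilde z)=\min_O\mathbb E|z-O\tilde z|^2$, the minimum being over linear isometries $O:\mathbb R^r\to\mathbb R^K$.

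**Two scalar functions.** Let $J(\rho)=-\frac12\log(1-\rho^2)$, the mutual information of a Gaussian pair with correlation $\rho$. Its convex conjugate is, for $\sigma\geq0$,

$$\psi(\sigma)=\max_{|\rho|<1}\{\sigma\rho-J(\rho)\}=\frac12\Big(\sqrt{1+4\sigma^2}-1-\log\frac{1+\sqrt{1+4\sigma^2}}2\Big).\tag{2}$$

The maximizer $\rho=\psi'(\sigma)$ satisfies $\sigma=J'(\rho)=\rho/(1-\rho^2)$. Consequently $\psi''(\sigma)=(1-\rho^2)^2/(1+\rho^2)$ and $\sigma^2/2-\sigma^4/4\le\psi(\sigma)\le\sigma^2/2$. Both functions act on symmetric matrices through their eigenvalues.

**Doubly stochastic normalization.** Call an integrable random variable $u$ *admissible* for $z$ if $\mathbb E\,e^{\langle z,z'\rangle-u-u'}\le1$. Define

$$S(z)=\inf\{2\,\mathbb Eu:\ u\text{ admissible for }z\}.$$

By Jensen's inequality, $u$ may be replaced by $\mathbb E[u\mid z]$, so $S$ depends only on the law of $z$. On a finite dataset, the best $u$ is the Sinkhorn scaling of the similarity matrix. This is the symmetric dual form of entropic optimal transport (Feydy et al., 2019).

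## 3 InfoNCE Is Bounded Below by a Covariance Loss at Every Temperature

We first find the smallest value that the normalization term can take for a given mean and covariance.

**Theorem 1.** *Every square-integrable random vector $z\in\mathbb R^K$ satisfies*

$$U(z)\ \ge\ S(z)\ \ge\ |m|^2+\operatorname{tr}\psi(\Sigma).\tag{3}$$

*Consequently, every encoder satisfies*

$$\mathcal L(z)\ \ge\ \mathcal L_{\rm cov}(z):=\operatorname{tr}\psi(\Sigma)-\operatorname{tr}\Gamma=\underbrace{\tfrac12\mathbb E|z-z^+|^2}_{\text{invariance}}+\underbrace{\operatorname{tr}\big(\psi(\Sigma)-\Sigma\big)}_{\text{variance and covariance}}.\tag{4}$$

*The second inequality of (3) is an equality for Gaussian $z$. If $z$ is uniform on the sphere of radius $\sqrt{K\sigma}$, then $U(z)/K\to\psi(\sigma)$ as $K\to\infty$. Hence $\psi$ cannot be increased at any point.* (Proof in Appendix A.1.)

The Gaussian value of entropic transport is known (Janati et al., 2020). Theorem 1 says that no distribution with the same mean and covariance goes below it.

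For small $\sigma$, the penalty $\psi(\sigma)-\sigma$ equals $\frac12(\sigma-1)^2-\frac12+O(\sigma^4)$, which is the quadratic VICReg penalty. For large $\sigma$ it equals $-\frac12\log\sigma+O(1)$, as in log-determinant methods (Ozsoy et al., 2022).

**Anchors and negatives must share a law.** Let the anchor be uniform on $\{\pm\sqrt{K\sigma}\,e_i\}$ and the negative be uniform on $\{\pm\sqrt\sigma\}^K$. Both have covariance $\sigma I$, yet the normalization term is $\log\cosh(\sigma\sqrt K)=o(K)$. Thus (3) cannot be proved one anchor at a time, and it fails for two-tower models.

The quantity $-\mathcal L$ is usually read as a lower bound on mutual information. It is also a lower bound on the purely second-order objective of Canonical Correlation Analysis (Bach and Jordan, 2002).

**Corollary 2.** *Let $c_j$ be the canonical correlations between $z$ and $z^+$. Whatever their joint distribution, $-\mathcal L(z)\le-\frac12\sum_j\log(1-c_j^2)$.* (Proof in Appendix A.1.)

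## 4 SimCLR Recovers a Thresholded Laplacian Eigenmap on Gaussian-Like Graphs

We minimize $\mathcal L_{\rm cov}$ in Section 4.1. In Section 4.2 we determine when SimCLR reaches the same value.

### 4.1 A Closed-Form Bound for Every Graph

For $\theta\ge0$, set

$$\rho_i=(\lambda_i-\theta)_+,\qquad s_i=\frac{\rho_i}{1-\rho_i^2}.$$

Fix the smallest $\theta\ge0$ for which $\sum_{i\le K}s_i\le\beta$. This sum equals $\beta$ whenever $\beta\le\beta_{\rm sat}:=\sum_{i\le K}\lambda_i/(1-\lambda_i^2)$, and $\theta=0$ otherwise. Let $r=\#\{i\le K:\lambda_i>\theta\}$, and define

$$z^*=\big(\sqrt{s_1}\,\phi_1,\dots,\sqrt{s_r}\,\phi_r\big),\qquad\mathcal L_{\rm spec}=-\theta\beta-\sum_{i\le r}J(\rho_i).\tag{5}$$

Finally, let $\kappa=1-J(\rho_{r+1})/J(\rho_r)\in[0,1]$. It equals $1$ if $K$ is large enough to hold every eigenvalue above $\theta$. Otherwise it measures the eigengap at $K$.

**Theorem 3.** *For every graph, width and temperature, every encoder satisfies $\mathcal L(z)\ge\mathcal L_{\rm spec}=\mathcal L_{\rm cov}(z^*)$. If $\beta\le\beta_{\rm sat}$ and $\kappa>0$, then*

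$$\operatorname{dist}^2(z,z^*)\le\frac4{1-\rho_1^2}\sqrt{\frac{r\,(\mathcal L(z)-\mathcal L_{\rm spec})}\kappa}.\tag{6}$$

(Proof in Appendix A.2.)

Since $|z|^2=\beta$, the relative error is $\operatorname{dist}^2/\beta$. It tends to zero when the gap is $o(\beta^2/r)$, provided $\kappa$ and $1-\rho_1$ stay bounded below.

### 4.2 A Necessary and Sufficient Condition for Attaining the Bound

The embedding $z^*$ need not have constant norm, and $U(z^*)$ can greatly exceed the bound (3). Nevertheless, one scalar computed from $z^*$ decides whether some encoder approaches $\mathcal L_{\rm spec}$. Define

$$\Delta=\inf_z\mathcal L(z)-\mathcal L_{\rm spec},\qquad\delta=S(z^*)-\sum_{i\le r}\psi(s_i).$$

Both are nonnegative. We call $\delta$ the *Gaussian defect*, because it compares $z^*$ with a Gaussian of the same covariance.

**Theorem 4.** *Suppose that $\beta\le\beta_{\rm sat}$, $\kappa>0$ and $\rho_1\le\bar\rho<1$. There is a constant $C$, depending only on $\bar\rho$, such that for every graph*

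$$\frac\Delta r\le C\Big(\frac{\delta+1}r\Big)^{1/4}\qquad\text{and}\qquad\frac\delta r\le C\Big(\frac\Delta{\kappa r}\Big)^{1/4}.$$

*In particular, let $r\to\infty$ with $\bar\rho$ fixed and with $\kappa$ and $\beta/r$ bounded below. Then SimCLR attains $\mathcal L_{\rm spec}$ up to $o(r)$ if and only if $\delta=o(r)$. In that case, all encoders within $o(r)$ of the infimum satisfy $\operatorname{dist}^2(z,z^*)=o(\beta)$.* (Proof in Appendix A.3.)

The condition can fail. For $r+1$ equal disjoint cliques, $-\mathcal L$ is at most the mutual information $\log(r+1)$, while $-\mathcal L_{\rm spec}$ has order $r$ when $\beta=r$. The next result gives two families on which the closed form is correct.

**Corollary 5.** *Let $r\to\infty$, with $\beta\le\beta_{\rm sat}$ and with $\kappa$ and $1-\rho_1$ bounded below. Assume one of the following.*

- *(a) The ratio $\beta/r$ is bounded below, and the law of $(\phi_1,\dots,\phi_r)$ is at $2$-Wasserstein distance $o(\sqrt r)$ from $\mathcal N(0,I_r)$.*
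- *(b) The functions $\phi_1,\dots,\phi_r$ are independent and uniformly bounded, $s_1=O(\beta/r)$, and $\sqrt{r\log r}\ll\beta\ll r$.*

*Then all encoders within $o(\beta^2/r)$ of the infimum satisfy $\operatorname{dist}^2(z,z^*)=o(\beta)$.* (Proof in Appendix A.4.)

**SimCLR versus VICReg.** In case (b), $s_i=(1+o(1))(\lambda_i-\theta)$. Up to scale, this is the VICReg solution of Balestriero and LeCun (2022), with the ratio of the variance weight to the invariance weight equal to $1-\theta$. In case (a), SimCLR uses the same eigenvectors as that solution, but multiplies their variances by $1/(1-\rho_i^2)$.

**Dimensional collapse.** In both cases, all but a vanishing fraction of the variance lies in $r$ directions. The temperature sets this number, and it can be far below $\min(K,\operatorname{rank}G)$.

## 5 On Gaussian Latent Factors, Wide SimCLR Becomes Nonlinear at a Sharp Temperature

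Let $x\sim\mathcal N(0,I_d)$, with coordinates split into $q$ blocks of sizes $\alpha_jd$. In block $j$, let $x^+=a_jx+\sqrt{1-a_j^2}\,\varepsilon$, with independent standard Gaussian noise and $1>a_1>\dots>a_q>0$. We fix $\alpha_j,a_j,b>0$, set $\beta=bd$ and let $d\to\infty$.

Infima in this section are over all encoders of all widths, and we pad with zeros so that $K\ge d$. Observing $x$ through an invertible nonlinear map therefore changes nothing.

Let $\Xi_b$ be the set of power series $\xi(t)=\sum_{n\in\mathbb N_0^q}w_nt^n$ with $w_n\ge0$ and $\sum_nw_n=b$. Put

$$\mathcal P(\xi)=\sup_{t\in(-1,1)^q}\Big\{\xi(t)-\sum_j\alpha_jJ(t_j)\Big\}-\xi(a).$$

When $b<\sum_j\alpha_ja_j/(1-a_j^2)$, apply the construction (5) to the linear eigenfunctions alone. That is, set $\rho_j=(a_j-\theta)_+$ and $s_j=\rho_j/(1-\rho_j^2)$, where $\theta>0$ solves $\sum_j\alpha_js_j=b$. Let $z^*$ multiply block $j$ by $\sqrt{s_j}$, and let $\ell=-\theta b-\sum_j\alpha_jJ(\rho_j)$.

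**Theorem 6.** *For every $b>0$, we have $\frac1d\inf\mathcal L\to\inf_{\Xi_b}\mathcal P$. For $b$ in the range above, consider any encoders within $o(d)$ of the infimum.*

- *If $\theta>2a_1-1$, the limit equals $\ell$, and $\operatorname{dist}^2(z,z^*)=o(d)$.*
- *If $\theta<2a_1-1$, the limit is strictly below $\ell$, and a non-vanishing fraction of the variance of $z$ is orthogonal to all affine functions of $x$.*

(Proof in Appendix A.5.)

In the first regime, SimCLR asymptotically recovers the factors with $a_j>\theta$ linearly, and gives the others a vanishing share of the variance. The temperature need not match the augmentation.

The second regime depends on width. If $K=d$ and $a_q>a_1^2$, the top $d$ eigenfunctions of $G$ are the coordinates. Corollary 5(a) then gives the linear solution on both sides of the transition. Widening the embedding can therefore destroy the linear identifiability of the factors.

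## 6 Conclusions

InfoNCE dominates an explicit non-contrastive loss at every temperature, and the minimizer of that loss is a thresholded Laplacian eigenmap. When the inverse temperature is proportional to the number of active eigenvectors, SimCLR reaches the resulting bound exactly when the Gaussian defect is negligible. It then learns that eigenmap.

These results concern the population or full-batch loss, and not small batches or training dynamics. For a general graph with a large defect, they give a lower bound and no closed form. We have not tried to optimize the exponents in Theorem 4.

# Supplementary Materials

## A Proofs of the Formal Statements

### A.1 Proof of the Covariance Bound (Theorem 1 and Corollary 2)

The following lemma is the Cauchy–Schwarz inequality against a Gaussian in the space of Bargmann (1961). We prove it directly.

**Lemma 7.** *If $u$ is admissible for $z$ and $R$ is symmetric with $0\preceq R\prec I$, then*

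$$\mathbb E\exp\big(\tfrac12\langle z,Rz\rangle-u\big)\le\exp\big(\tfrac12\operatorname{tr}J(R)\big).$$

*Proof.* Let $\gamma=\mathcal N(0,I)$ and $L_z(w)=e^{\langle w,z\rangle-|z|^2/2}$. Let $h$ be the density of $\mathcal N(0,I+R)$ with respect to $\gamma$. Gaussian integration gives

$$\int L_zL_{z'}\,d\gamma=e^{\langle z,z'\rangle},\qquad\int hL_z\,d\gamma=e^{\langle z,Rz\rangle/2},\qquad\int h^2\,d\gamma=\det(I-R^2)^{-1/2}.$$

Put $F=\mathbb E[e^{-u}L_z]$. By Tonelli's theorem and admissibility, $\int F^2d\gamma\le1$. The left side of the lemma equals $\int hF\,d\gamma$, which is at most $\det(I-R^2)^{-1/4}$. ∎

**The second inequality of (3).** A variable $u$ is admissible for $z$ exactly when $u-\langle m,z-m\rangle-|m|^2/2$ is admissible for $z-m$. Hence $S(z)=|m|^2+S(z-m)$, and we may assume $m=0$. Lemma 7 and Jensen's inequality give

$$2\,\mathbb Eu\ge\operatorname{tr}(R\Sigma)-\operatorname{tr}J(R).$$

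For $R=\psi'(\Sigma)$, the right side is $\operatorname{tr}\psi(\Sigma)$.

**The first inequality of (3).** Assume $U(z)<\infty$, and let $Z(z)=\mathbb E_{z'}e^{\langle z,z'\rangle}$. Since $\log Z\ge\langle z,m\rangle$, the variable $u=\frac12\log Z$ is integrable. It is admissible because

$$\mathbb E\frac{e^{\langle z,z'\rangle}}{\sqrt{Z(z)Z(z')}}\le\frac12\,\mathbb E\Big[e^{\langle z,z'\rangle}\Big(\frac1{Z(z)}+\frac1{Z(z')}\Big)\Big]=1.$$

Thus $S\le U$. Equation (4) follows from $\mathbb E\langle z,z^+\rangle=|m|^2+\operatorname{tr}\Gamma$.

**Sharpness.** Let $z\sim\mathcal N(0,\sigma)$ and $\rho=\psi'(\sigma)$. Then

$$\mathbb E\,e^{zz'-\rho(z^2+z'^2)/2}=\big((1+\sigma\rho)^2-\sigma^2\big)^{-1/2}=e^{-J(\rho)}.$$

So $u=\frac12(\rho z^2-J(\rho))$ is admissible, and $2\mathbb Eu=\psi(\sigma)$. Summing over principal axes handles every Gaussian.

Next, for $n\ge3$, the inner product of a fixed unit vector with a uniform unit vector in $\mathbb R^n$ has density

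$$c_n\,e^{-(n-3)J(t)}\quad\text{on }(-1,1),\qquad c_n\le\sqrt n.\tag{7}$$

For the sphere in the theorem, this gives $U\le(K-3)\psi(\sigma)+3\sigma+\log(2\sqrt K)$. Together with (3), it proves $U/K\to\psi(\sigma)$. ∎

**Corollary 2.** On the range of $\Sigma$, the matrix $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ has singular values $c_j$. Order them and the eigenvalues $\sigma_j$ of $\Sigma$ decreasingly. Von Neumann's trace inequality and (2) give

$$\operatorname{tr}\Gamma\le\sum_jc_j\sigma_j\le\operatorname{tr}\psi(\Sigma)+\sum_jJ(c_j).$$

Now apply (4). ∎

### A.2 Proof of the Spectral Bound (Theorem 3)

Write $\Psi=\sum_{i\le r}\psi(s_i)$. We have $\psi(s_i)=\rho_is_i-J(\rho_i)$ and $\theta\sum_{i\le r}s_i=\theta\beta$. Therefore

$$\mathcal L_{\rm cov}(z^*)=\Psi-\sum_{i\le r}\lambda_is_i=\mathcal L_{\rm spec}.\tag{8}$$

Let $z$ be any square-integrable representation with $\operatorname{tr}\Sigma\le\beta$ and $k=\operatorname{rank}\Sigma\le K$. Write $z-m=\sum_{j=1}^k\sqrt{\sigma_j}\,v_je_j$, where the $e_j$ are orthonormal vectors and the $v_j$ are orthonormal mean-zero functions. For $i\le r$, set

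$$w_{ij}=\langle\phi_i,v_j\rangle^2,\qquad w_{i0}=1-\sum_{j\ge1}w_{ij}\ge0,\qquad\sigma_0=0.$$

On mean-zero functions orthogonal to $\phi_1,\dots,\phi_r$, we have $G-\theta\preceq\rho_{r+1}$. Also $\psi(\sigma)-\rho_{r+1}\sigma\ge-J(\rho_{r+1})$. Hence

$$\begin{aligned}\mathcal L_{\rm cov}(z)+\theta\beta&\ge\sum_{j\ge1}\big[\psi(\sigma_j)-\sigma_j\langle v_j,(G-\theta)v_j\rangle\big]\\&\ge\sum_{i\le r,\,j\ge1}w_{ij}\big[\psi(\sigma_j)-\rho_i\sigma_j\big]-J(\rho_{r+1})\Big(k-\sum_{i\le r,\,j\ge1}w_{ij}\Big).\end{aligned}$$

If $\rho_{r+1}>0$, then $r=K\ge k$, so the last parenthesis is at most $\sum_iw_{i0}$.

Let $F_i(\sigma)=\psi(\sigma)-\rho_i\sigma+J(\rho_i)\ge0$. Then $F_i(0)=J(\rho_i)$ and $J(\rho_{r+1})\le(1-\kappa)F_i(0)$. Adding $\sum_iJ(\rho_i)$ to both sides gives

$$E:=\mathcal L_{\rm cov}(z)-\mathcal L_{\rm spec}\ge\kappa\sum_{i\le r,\,j\ge0}w_{ij}F_i(\sigma_j)\ge0.\tag{9}$$

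With Theorem 1, this proves the lower bound.

Now assume $\sum_{i\le r}s_i=\beta$ and $\kappa>0$. We have $F_i(s_i)=F_i'(s_i)=0$, and $\psi''\ge(1-\rho_1^2)^2/2$ on $[0,s_1]$. So

$$F_i(\sigma)\ge\tfrac14(1-\rho_1^2)^2(s_i-\sigma)_+^2.$$

The matrix $(\langle v_j,\phi_i\rangle)_{ji}$ is a contraction. Pairing it with $\mathbb E[zz^{*\top}]$ bounds the nuclear norm from below:

$$\begin{aligned}\big\|\mathbb E[zz^{*\top}]\big\|_*&\ge\sum_{i\le r,\,j\ge0}w_{ij}\sqrt{s_i\sigma_j}\ \ge\ \beta-\sum_{i\le r,\,j\ge0}w_{ij}(s_i-\sigma_j)_+\\&\ge\beta-\frac{2\sqrt{rE/\kappa}}{1-\rho_1^2}.\end{aligned}\tag{10}$$

The last step uses Cauchy–Schwarz, $\sum w_{ij}=r$, and (9). For an encoder, $\operatorname{dist}^2(z,z^*)=2\beta-2\|\mathbb E[zz^{*\top}]\|_*$ and $E\le\mathcal L(z)-\mathcal L_{\rm spec}$. This proves (6). ∎

### A.3 Proof of the Necessary and Sufficient Condition (Theorem 4)

Constants here depend only on $\bar\rho$. We have $\beta=\sum_{i\le r}s_i\le Cr$. A constant encoder has zero loss, so (8) gives $\Delta\le\beta$. The variable $|z^*|^2/2$ is admissible, so $\delta\le\beta$.

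The first lemma turns $z^*$ into an encoder.

**Lemma 8.** *Let $u$ be admissible for $z^*$, let $a\ge0$ and $0\le M<\beta$, and put $Q=|z^*|^2-\beta$. Suppose that $A=\{2u\le a,\ |Q|\le M\}$ has probability $1-p\ge\frac12$. Then*

$$\Delta\le a-\Psi+2M+5p\beta+\mathbb E|Q|+2.$$

*Proof.* On $A$, set $z=\sqrt\beta\,z^*/|z^*|$. For two points of $A$, the product of the norms of $z^*$ lies in $[\beta-M,\beta+M]$. Their inner product therefore changes by at most $M$. Admissibility then gives

$$\mathbb E\big[e^{\langle z,z'\rangle}\mid x,x'\in A\big]\le4e^{a+M}.$$

Draw one point $y_0$ from $\pi(\cdot\mid A)$, and set $z=z(y_0)$ on all of $A^c$. For an anchor in $A$, the denominator in (1), averaged over $y_0$, equals $\mathbb E_{x'}[e^{\langle z,z'\rangle}\mid x'\in A]$. For any anchor it is at most $e^\beta$. By Jensen's inequality, some choice of $y_0$ gives

$$U(z)\le a+M+\log4+p\beta.$$

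A positive pair leaves $A\times A$ with probability at most $2p$. On that event we use $|\langle z,z^+\rangle|\le\beta$ and $|\langle z^*,z^{*+}\rangle|\le\beta+\frac12(|Q|+|Q^+|)$. Therefore

$$\mathbb E\langle z,z^+\rangle\ge\sum_{i\le r}\lambda_is_i-M-4p\beta-\mathbb E|Q|.$$

Subtract the two bounds and use (8). ∎

The second lemma is a form of the stability of entropic transport (Eckstein and Nutz, 2022).

**Lemma 9.** *If $\mathbb E|z|^2\le\beta$ and $\mathbb E|\tilde z|^2\le\beta$, then $|S(z)-S(\tilde z)|\le3\sqrt{\beta\,\mathbb E|z-\tilde z|^2}$.*

*Proof.* For $t>0$, put $v=|z-\tilde z|^2/(2t)+t(|z|^2+|\tilde z|^2)/2$. Young's inequality gives $\langle\tilde z,\tilde z'\rangle\le\langle z,z'\rangle+v+v'$. So if $u$ is admissible for $z$, then $u+v$ is admissible for $\tilde z$. Optimize $2\mathbb Ev\le\mathbb E|z-\tilde z|^2/t+2t\beta$ over $t$, and exchange the roles of $z$ and $\tilde z$. ∎

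**A small defect implies a small gap.** We show that near-equality in Lemma 7 forces both $u$ and $|z^*|^2$ to concentrate.

Put $\eta=(\delta+1)/r\le C$. Choose an admissible function $u$ of $z^*$ with $2\mathbb Eu\le\Psi+r\eta$, and define

$$D_R=u-\tfrac12\langle z^*,Rz^*\rangle+\tfrac12\operatorname{tr}J(R).$$

Lemma 7 says that $\mathbb Ee^{-D_R}\le1$. Hence the negative part satisfies $\mathbb E(D_R)_-\le1$ whenever $0\preceq R\prec I$. For $R_0=\operatorname{diag}(\rho_1,\dots,\rho_r)$, we have $\mathbb ED_{R_0}=\mathbb Eu-\Psi/2\le r\eta/2$. Since $r\eta\geq1$, it follows that $\mathbb E|D_{R_0}|\le3r\eta$.

For $B\in\{I,R_0\}$, let $Q_B=\langle z^*,Bz^*\rangle-\mathbb E\langle z^*,Bz^*\rangle$. Let $0<\epsilon\le(1-\bar\rho)/2$. Because $J'(\rho_i)=s_i$, Taylor's formula gives

$$D_{R_0+\epsilon B}\le D_{R_0}-\tfrac\epsilon2Q_B+C\epsilon^2r.$$

Therefore

$$\tfrac\epsilon2(Q_B)_+\le|D_{R_0}|+(D_{R_0+\epsilon B})_-+C\epsilon^2r.$$

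Take expectations with $\epsilon=c\sqrt\eta$, for a small constant $c$. As $Q_B$ has mean zero, we get $\mathbb E|Q_B|\le Cr\sqrt\eta$. Now $Q=Q_I$ and $2u-\Psi=2D_{R_0}+Q_{R_0}$, so

$$\mathbb E|Q|+\mathbb E|2u-\Psi|\le Cr\sqrt\eta.$$

Take $M=r\eta^{1/4}\geq1$ and $a=\Psi+M$. Markov's inequality gives $p\le C\eta^{1/4}$. If $p>\frac12$ or $M\ge\beta$, the bound $\Delta\le Cr\eta^{1/4}$ follows from $\Delta\le\beta\le Cr$. Otherwise it follows from Lemma 8.

**A small gap implies a small defect.** Take any encoder, and put $e=\operatorname{dist}(z,z^*)$. Since $\|G\|\le1$, we have $\mathbb E\langle z,z^+\rangle\le\sum_{i\le r}\lambda_is_i+2\sqrt\beta\,e$. Lemma 9, the inequality $S\le U$, and (8) now give

$$\delta\le U(z)-\Psi+3\sqrt\beta\,e\le\mathcal L(z)-\mathcal L_{\rm spec}+5\sqrt\beta\,e.$$

Insert (6) and let $\mathcal L(z)$ tend to its infimum. Using $\Delta\le\beta\le Cr$, we obtain $\delta\le Cr(\Delta/(\kappa r))^{1/4}$.

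The asymptotic claims follow from the two inequalities and (6). ∎

### A.4 Proof of the Two Sufficient Conditions (Corollary 5)

By (6), it suffices to prove $\Delta=o(\beta^2/r)$.

**Case (a).** We can couple $z^*$ with a vector of law $\mathcal N(0,\operatorname{diag}(s_i))$ at mean squared distance $o(r)$. That vector has $S=\Psi$ by Theorem 1. Lemma 9 gives $\delta=o(r)$, and Theorem 4 gives $\Delta=o(r)=o(\beta^2/r)$.

**Case (b).** Let $|\phi_i|\le H$ and $T=\sum_{i\le r}s_i^2\le s_1\beta=O(\beta^2/r)$. Set $a=\log\mathbb Ee^{\langle z^*,z^{*\prime}\rangle}\ge0$, so that the constant $u=a/2$ is admissible. By independence and the bound $e^y\le1+y+\frac12y^2e^{|y|}$,

$$a\le\tfrac12Te^{s_1H^2}.$$

Since $\psi(s)\ge s^2/2-s^4/4$ and $s_1\to0$, we obtain $a-\Psi=O(s_1T)$.

Take $M=H^2\sqrt{T\log\beta}$, which is eventually below $\beta$. Hoeffding's inequality gives $p\le2\beta^{-2}$. Also $\mathbb E|Q|\le H\sqrt T$. Lemma 8 then yields

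$$\frac{r\Delta}{\beta^2}=O\Big(\frac\beta r+\frac{\sqrt{r\log\beta}}\beta+\frac r{\beta^2}\Big)\longrightarrow0.\qquad∎$$

### A.5 Proof of the Solution for Gaussian Factors (Theorem 6)

**Lower bound.** Decompose an encoder as $z=\sum_nz_n$, where $z_n$ has Hermite degree $n_j$ in block $j$. Put $w_n=\mathbb E|z_n|^2/d$ and $\xi_z(t)=\sum_nw_nt^n$. Then $\xi_z\in\Xi_b$.

Let $(x,y)$ be a pair of standard Gaussian vectors with coordinatewise correlation $t_j$ in block $j$. Mehler's formula gives $\mathbb E\langle z(x),z(y)\rangle=d\,\xi_z(t)$. The mutual information of the pair is $d\sum_j\alpha_jJ(t_j)$.

Apply the Gibbs inequality $\log\int e^hd\pi\ge\int h\,d\nu-\mathrm{KL}(\nu\|\pi)$ with $\nu$ the law of $y$ given $x$, and average over $x$. This gives $U(z)/d\ge\xi_z(t)-\sum_j\alpha_jJ(t_j)$ for every $t$. Positive pairs correspond to $t=a$, so

$$\mathcal L(z)/d\ge\mathcal P(\xi_z).\tag{11}$$

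**Upper bound.** Moving a tail of mass $\epsilon$ of $\xi$ to its constant term changes $\mathcal P$ by at most $4\epsilon$. We may therefore assume that $\xi$ is a polynomial. Let $\hat x_j$ be block $j$ of $x$ divided by its norm, and define

$$z=\bigoplus_n\sqrt{dw_n}\ \bigotimes_j\hat x_j^{\otimes n_j}.$$

Then $|z|^2=\beta$, and $\langle z(x),z(y)\rangle=d\,\xi(t)$ with $t_j=\langle\hat x_j,\hat y_j\rangle$. For positive pairs, $t\to a$ in probability. By (7),

$$\frac{U(z)}d\le\sup_t\Big\{\xi(t)-\sum_j\Big(\alpha_j-\frac3d\Big)J(t_j)\Big\}+O\Big(\frac{\log d}d\Big).$$

Since $\xi$ is bounded and $J$ diverges at $\pm1$, the maximizers stay in a fixed compact subset of $(-1,1)^q$. Hence $\limsup\mathcal L(z)/d\le\mathcal P(\xi)$. This proves the limit formula.

**Reduction to the linear part.** Let $z_{\rm lin}$ be the degree-one part of $z$, and put $\omega=\sum_{|n|\ge2}w_n$. Orthogonality gives $\Sigma\succeq\operatorname{Cov}(z_{\rm lin})$, and degrees two and higher contribute at most $d\omega$ to $\operatorname{tr}\Gamma$. Since $\psi$ is increasing, Theorem 1 gives

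$$\mathcal L(z)\ge\mathcal L_{\rm cov}(z_{\rm lin})-d\omega\ge d\ell-d\omega.\tag{12}$$

The last step is (9), applied on the $G$-invariant space of linear functions, where $\kappa=1$.

The series $\xi_0(t)=\sum_j\alpha_js_jt_j$ has $\mathcal P(\xi_0)=\ell$. The supremum defining $\mathcal P(\xi_0)$ is attained only at $t=\rho$.

**The case $\theta>2a_1-1$.** The function $\prod_{i\le k}y_i-\prod_{i\le k}(y_i-\theta)_+$ is nondecreasing in each $y_i\ge0$. As $\theta<a_1$, it follows for $|n|=k\ge1$ that

$$a^n-\rho^n\le a_1^k-(a_1-\theta)^k\le\theta(2a_1-\theta)^{k-1}.$$

Here $0<2a_1-\theta<1$. Choosing $t=\rho$ in (11) gives

$$\mathcal L(z)/d\ge\ell+\sum_nw_n\big[\theta-(a^n-\rho^n)\big]\ge\ell+\theta(1+\theta-2a_1)\,\omega.$$

So the limit is $\ell$, and near-optimal encoders have $\omega\to0$. By (12), $\mathcal L_{\rm cov}(z_{\rm lin})-d\ell=o(d)$. Apply (10) to $z_{\rm lin}$. Since $\mathbb E[zz^{*\top}]=\mathbb E[z_{\rm lin}z^{*\top}]$, we conclude that $\operatorname{dist}^2(z,z^*)=o(d)$.

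**The case $\theta<2a_1-1$.** For $0<\epsilon<\alpha_1s_1$, the series $\xi_\epsilon=\xi_0+\epsilon(t_1^2-t_1)$ belongs to $\Xi_b$. Its maximizers in the definition of $\mathcal P$ tend to $\rho$ as $\epsilon\to0$. Hence

$$\begin{aligned}\mathcal P(\xi_\epsilon)&=\ell+\epsilon\big[(\rho_1^2-\rho_1)-(a_1^2-a_1)\big]+o(\epsilon)\\&=\ell+\epsilon\,\theta(1+\theta-2a_1)+o(\epsilon).\end{aligned}$$

The limit is therefore $\ell-c$ for some $c>0$. By (12), every near-optimal sequence has $\liminf\omega\ge c$, while its total variance is at most $bd$. ∎
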